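# The Complexity of Choosing the Discount Factor in Reach-avoid Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidance-barrier functions reduce reach-avoid verification of polynomial differential equations to a semi-definite program, once a discount factor or a state-dependent multiplier has been fixed. Xue, Zhan, Fränzle, Wang and Liu left the optimal choice of the multiplier open. We show that choosing one scalar is already intractable, for data of degree six in growing dimension. It is NP-hard to distinguish instances whose degree-ten program is feasible for some discount factor from instances that violate the reach-avoid property. Hence, unless P = NP, no sound polynomial-time verifier proves everything that the best discount factor proves. The solutions in this reduction are doubly exponentially large. With singly exponential solutions, it remains NP-hard to distinguish feasibility at degree ten from failure of every multiplier up to degree $S^{1/2-\varepsilon}$, where $S$ is the input size. Conversely, at fixed degrees, one program of size polynomial in $S$ and $b$ covers all discount factors in $[2^{-b},2^b]$ and all solutions bounded by $2^b$. Under the exponential time hypothesis, the running time must grow as a power of $b$.

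## I. Introduction

Many requirements on engineered systems ask that the state arrive in a target region without first leaving a safe one. Optimization based methods prove such reach-avoid properties by finding a function that satisfies a few inequalities. For polynomial data, sum-of-squares techniques turn this search into a semi-definite program.

Xue, Zhan, Fränzle, Wang and Liu [1] developed a family of such conditions. Their exponential condition, which simplifies one of Korda, Henrion and Jones [2], contains a discount factor $\beta$. Their most flexible condition contains a function $\alpha$. Convexity requires fixing these parameters beforehand. The experiments in [1] show that the choice affects the degree needed, and the optimal choice of $\alpha$ is posed there as an open problem.

One could hope to compute a good parameter, or to find a parameter-free condition that is as strong as the best parameter. In this paper we bound both kinds of improvement. Our contributions are as follows.

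1. Unless P = NP, no sound polynomial-time verifier of any form matches the best constant discount factor (Theorem 1). The hard instances have a doubly exponentially small margin on the initial set.
2. For singly exponentially small margins, deciding whether a good $\beta$ or $\alpha$ exists is NP-hard. This holds even with a degree gap between ten and nearly the square root of the input size (Theorem 2).
3. At fixed degrees, a chain of functions matches all discount factors in $[2^{-b},2^b]$ with solutions bounded by $2^b$, in time polynomial in the input size and $b$ (Theorem 3). Under the exponential time hypothesis (ETH), some power of $b$ is necessary.
4. Unconditionally, the set of successful discount factors can have $2^{\Omega(n)}$ components in dimension $n$ (Example 1).

All lower bounds concern the worst case, with data of degree at most six and growing dimension.

### Related Work

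Bilinear matrix inequalities are NP-hard [3], as is minimizing one product of linear functions over a polyhedron [4]. The complexity of linear programs whose constraint matrix depends on a parameter is studied in [5]. These results concern a given optimization problem. They do not exclude a verifier that avoids that problem by using another certificate, whereas Theorem 1 does.

Checking a given control barrier function is NP-hard because polynomial nonnegativity is [6]. That difficulty is absent here, since our certificates have sum-of-squares proofs of constant degree. Xue and Ong [7] discuss the bilinearity in the discount factor for stochastic systems and prove a converse theorem for a discount-free condition, without preserving polynomial degree. Degree lower bounds for Lyapunov functions are obtained in [8] by counting zeros along trigonometric curves. Our degree bound uses the Remez inequality of [9] instead.

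Encoding satisfiability in sparse polynomials on the circle is an idea of Plaisted [10]. Our chain is related to vector barrier certificates [11], nested ranking functions [12] and Carr's randomization of a time horizon [13]. What we add is that one short chain covers all discount factors at the same degree.

Section II fixes the setting. Section III contains the construction and the theorems, Section IV gives the example, and Section V concludes.

## II. Preliminaries

We write $\mathbb R[x]_D$ for the polynomials of degree at most $D$, $\Sigma$ for the sums of squares, and $\Sigma_D=\Sigma\cap\mathbb R[x]_D$. For a system $\dot x=f(x)$ we put $Lv=\nabla v\cdot f$. Time is denoted by $\tau$.

### A. Reach-avoid Instances

An *instance* consists of a polynomial vector field $f$ on $\mathbb R^n$, an integer $R\ge1$, and sets
$$\mathcal X=\{h<0\},\qquad \mathcal X_r=\{g<0\},\qquad \mathcal X_0=\{l_j<0\text{ for all }j\}.$$
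We require $\mathcal X_0,\mathcal X_r\subseteq\mathcal X\subseteq[-R,R]^n$ and $\partial\mathcal X=\{h=0\}$. All polynomials have rational coefficients written in binary, and $S$ is the total number of bits.

**Definition 1.** The *reach-avoid property* holds if every trajectory from $\mathcal X_0$ enters $\mathcal X_r$ before leaving $\mathcal X$. An algorithm is a *sound verifier* if it accepts only instances with this property.

### B. Existing Methods

Let $K=\overline{\mathcal X\setminus\mathcal X_r}$. The following conditions are compared in [1].

- **(E)** For a constant $\beta>0$: $v>0$ on $\mathcal X_0$, $v\le0$ on $\partial\mathcal X$, and $Lv\ge\beta v$ on $K$.
- **(G)** $v>0$ on $\mathcal X_0$, $v\le0$ on $\partial\mathcal X$, and $Lv\ge\alpha$, $Lw\ge v$ on $K$. Here $\alpha$ is continuous and nonnegative on $K\cap\{v\ge0\}$. The case $\alpha=0$ is the asymptotic condition.
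- **(C)** $v_1+v_2>0$ on $\mathcal X_0$, where $v_1$ and $v_2$ satisfy the remaining constraints of the asymptotic condition and of (E), respectively.
- **(PR)** The condition of Prajna and Rantzer [14], with its sign reversed: $v\ge0$ on $\mathcal X_0$, $v<0$ on $\overline{\partial\mathcal X\setminus\partial\mathcal X_r}$, and $Lv>0$ on $K$.

Define the cones
$$\mathcal C_0=\Sigma-\textstyle\sum_j\Sigma_D\,l_j,\qquad \mathcal C_1=\Sigma-\Sigma_D\,h+\Sigma_D\,g,\qquad \mathcal C_2=\Sigma+\mathbb R[x]_D\,h .$$
The program of [1] for (E), with its positive tolerance scaled to one, is
$$\mathrm{SDP}_D(\beta):\qquad v\in\mathbb R[x]_D,\quad v-1\in\mathcal C_0,\quad Lv-\beta v\in\mathcal C_1,\quad -v\in\mathcal C_2 .$$
The *magnitude* of a solution is the largest absolute value of its unknown coefficients and Gram matrix entries. Its reciprocal plays the role of a normalized margin on $\mathcal X_0$. A solution also solves the program of [1] for (G), with $\alpha=\beta v$ and $w=v/\beta$.

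Our degree bound uses only a property shared by all these conditions.

**Definition 2.** A polynomial $v$ is *monotone* if, outside $\overline{\mathcal X_r}$, we have $v\le0$ on $\partial\mathcal X$ and $Lv\ge0$ on $\mathcal X\cap\{v>0\}$.

For monotone $v$, a trajectory starting in $\mathcal X\cap\{v>0\}$ stays there as long as it avoids $\overline{\mathcal X_r}$. Every polynomial $v$, $v_1$ or $v_2$ in the four conditions is monotone.

## III. Limits of Reach-avoid Verification

We build a system in which an angle $\theta$ slowly scans a cosine polynomial $F$, and stalls if $F$ becomes negative. A completed scan leaves the safe set. Meanwhile a variable $y$ grows towards the target at a rate that depends on $\theta$. A successful discount factor is twice this rate at an angle that the scan cannot pass.

### A. Induced Oscillator Systems

Let $F(\theta)=\sum_{k\ge0}F_k\cos k\theta$ have rational coefficients. Let $H\ge2^{11}$ be a power of two that bounds both the frequencies and $\sum_k|F_k|$. Put $\eta=H^{-10}$.

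For $k\ge2$ write $k'=\lfloor k/2\rfloor$ and $k''=\lceil k/2\rceil$. Let $W$ be the smallest set that contains $1$ and the positive frequencies of $F$ and is closed under these two maps. Then $|W|\le H$, and each frequency contributes $O(\log H)$ elements.

The state consists of $y\in\mathbb R$ and $z_k=c_k+\mathrm i s_k$ for $k\in W$. With the convention $c_0=1$, define
$$N=\sum_{k\in W}(|z_k|^2-1)^2,\qquad e_k=c_k-2c_{k'}c_{k''}+c_{k''-k'}\quad(k\in W,\ k\ge2),$$
$$G=\sum_kF_kc_k-H^9\Big(15N+\sum_ke_k^2\Big),\qquad P=c_1+2y^2-y^4-N .$$
For rational $\gamma\in[0,1]$, the instance $\mathcal I(F,\gamma)$ is
$$\dot z_k=\mathrm i k\,\eta s_1G\,z_k,\qquad \dot y=\tfrac12y\,(2+c_1-N-y^4),$$
$$h=-P,\qquad g=2(1-y^2)^2-y^2P,\qquad l=\gamma-y^2(P-\tfrac34).$$
All data have degree at most six, and $LN=0$.

**Lemma 1.** Let $Z=N+(y^2-1)^2$. Then $5-Z-2P\in\Sigma$, and $\mathcal I(F,\gamma)$ is an instance with $R=3$.

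*Proof.* We have $P=1+c_1-Z$. With $a=|z_1|^2-1$,
$$5-Z-2P=(c_1-1)^2+s_1^2+(1-a+a^2)+(Z-a^2)\in\Sigma .$$
Thus $Z\le5$ on $\mathcal X$, which gives the bound $R=3$. Each of $g<0$ and $l<0$ forces $P>0$.

For the boundary condition it suffices that $P$ have no local maximum of value zero. At a local maximum, $y^2=1$ and $|z_k|=1$ for $k\ge2$. Also $z_1=c_1>0$ and $4c_1(c_1^2-1)=1$. Hence $c_1>1$, $0<a<1/4$ and $P>1$. ∎

Let $\mathcal B$ be the closed Euclidean ball of radius $\rho=H^{-6}$ about $(1,\dots,1)\in\mathbb C^W$. Write $z^\theta=(e^{\mathrm ik\theta}z_k)_{k\in W}$. For fixed $z$, the surface $\{(z^\theta,y)\}$ is invariant, and on it $\dot\theta=\eta s_1G$.

**Lemma 2.** Let $z\in\mathcal B$, $\theta\in[\pi/6,5\pi/6]$ and $0<y\le H^{-2}$. At the point $(z^\theta,y)$ the following hold.

1. $g>0$ and $|P-\cos\theta|\le3H^{-4}$. If $\theta=\pi/6$ and $y^2>10\gamma$, the point lies in $\mathcal X_0$.
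2. The rate $\lambda=\dot y/y$ satisfies $|2\lambda-2-\cos\theta|\le H^{-5}$. In particular $0<\lambda<2$.
3. If $F(\theta)\ge1/2$, then $\eta/5\le\dot\theta\le2H\eta$.

*Proof.* Rotation is an isometry, so $|c_k-\cos k\theta|\le\rho$ and $|s_1-\sin\theta|\le\rho$. The product formula for cosines gives $|e_k|\le7\rho$, and $N\le9H\rho^2$. Therefore
$$|G-F(\theta)|\le H\rho+184H^{10}\rho^2\le1/H .$$
The claims follow by substitution, using $\sin\theta\ge1/2$ and $\cos(\pi/6)>0.86$. ∎

**Proposition 1.** If $F\ge1$ everywhere and $\gamma\le e^{-H^{11}}$, then $\mathcal I(F,\gamma)$ violates the reach-avoid property.

*Proof.* Start at $z=(1,\dots,1)$, $\theta=\pi/6$ and $y=H^{-2}e^{-16H^{10}}$. This point lies in $\mathcal X_0$. By Lemma 2, $\theta$ reaches $2\pi/3$ within time $8H^{10}$. Until then $y\le H^{-2}$, so the target is not met. At $\theta=2\pi/3$ we have $P<0$. ∎

### B. Exponential Guidance-barrier Functions

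An angle at which $F\le-1$ yields a certificate whose degree does not depend on the frequencies of $F$.

**Proposition 2.** Let $\vartheta\in[\pi/4,2\pi/5]$ satisfy $F(\vartheta)\le-1$. Put
$$t=\cos\vartheta,\qquad \beta=2+t,\qquad v=y^2(P-t).$$
Then $v-\gamma+l\in\Sigma$, $Lv-\beta v\in\mathcal C_1$ and $-v\in\mathcal C_2$, with $D=10$ and magnitude $H^{O(1)}$. For $\gamma>0$, the polynomial $v/\gamma$ therefore solves $\mathrm{SDP}_{10}(\beta)$ with magnitude $H^{O(1)}/\gamma$.

*Proof.* Note that $1/4\le t\le3/4$. The first and third memberships follow from $v-\gamma+l=(\frac34-t)y^2$ and $-v=ty^2+y^2h$.

For the second, $L(y^2)=y^2(P+2-2y^2)$ and $LP=-\eta s_1^2G+2(1-y^2)L(y^2)$. Hence
$$Lv-\beta v=y^2\big[(P-t)^2+2ty^2-\eta s_1^2G\big]+2y^4g. \tag{1}$$
Write $p\preceq q$ if $q-p\in\Sigma+\Sigma P$. This relation is transitive and is preserved by addition and by multiplication with sums of squares. We show that the bracket in (1) is $\succeq0$.

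Lemma 1 gives $Z\preceq5$. For $a=y^2$ or $a=|z_k|^2$ we have $a\preceq2+(a-1)^2/4$. Thus $y^2,c_k^2,s_k^2\preceq4$.

Let $\delta_k=c_k-\cos k\vartheta$, so that $\delta_0=0$. For $k\ge2$,
$$\delta_k=e_k+2c_{k'}\delta_{k''}+2\cos(k''\vartheta)\,\delta_{k'}-\delta_{k''-k'} .$$
The Cauchy–Schwarz inequality is a sum-of-squares identity, and it gives
$$\delta_k^2\preceq4e_k^2+64\delta_{k''}^2+16\delta_{k'}^2+4\delta_1^2 .$$
Put $U=\delta_1^2+\sum_ke_k^2$. By induction, $\delta_k^2\preceq84^{\lceil\log_2k\rceil}U\preceq H^7U$. Since $\pm\delta_k\preceq1/H+H\delta_k^2$,
$$\sum_kF_kc_k\preceq F(\vartheta)+1+H^9U\preceq H^9U .$$
Consequently $G\preceq H^9(\delta_1^2-15N)$.

Next, $\delta_1=(P-t)+N-y^2(2-y^2)$. We have $N^2\preceq5N$. Also $(2-y^2)^2\preceq2+2Z\preceq12$, so $y^4(2-y^2)^2\preceq48y^2$. It follows that
$$\delta_1^2\preceq3(P-t)^2+15N+144y^2 .$$
Combining these bounds with $s_1^2\preceq4$ gives
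$$\eta s_1^2G\preceq\frac4H\big(3(P-t)^2+144y^2\big)\preceq(P-t)^2+2ty^2 .$$

The multiplier of $P$ in this derivation has degree at most eight, and hence at most ten in (1). Every sum of squares used is a nonnegative combination, of total weight $H^{O(1)}$, of squares of polynomials with coefficients $H^{O(1)}$. This bounds the magnitude. ∎

### C. Degree Lower Bounds

Proposition 1 needs an extremely small $\gamma$. We now show that polynomials of moderate degree already fail for much larger $\gamma$. The reason is that, at some scale of $y$, such a polynomial behaves like a single power of $y$. Its sign is then unchanged when $y$ is lowered slightly, so the scan can be completed by restarting it repeatedly.

We use the inequality of Brudnyi and Ganzburg [9]. If $V\subset\mathbb R^\nu$ is a convex body, $E\subseteq V$ has positive volume, and $a$ is a polynomial of degree at most $d$, then
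$$\sup_V|a|\le\big(4\nu|V|/|E|\big)^d\sup_E|a| . \tag{2}$$

Throughout this subsection, $d\ge1$ and $y_0=H^{-125d^2}$. The *grid angles* are $\theta_i=\pi/6+i\eta$ for $0\le i\le I=\lceil\pi/(2\eta)\rceil$.

**Lemma 3.** Let $v=\sum_ja_j(z)y^j$ be nonzero of degree at most $d$. There exist an index $\kappa$, a number $A>0$, an interval $\mathcal Y=[y_1,e^{10}y_1]\subseteq[y_0,H^{-2}]$, and a set $\mathcal B'\subseteq\mathcal B$ of more than half the volume, with the following property. For every $z\in\mathcal B'$, every $i$ and every $y\in\mathcal Y$, the number $A_i=a_\kappa(z^{\theta_i})$ satisfies
$$H^{-19d}A\le|A_i|\le A,\qquad |v(z^{\theta_i},y)-A_iy^\kappa|\le3H^{-11}|A_i|y^\kappa . \tag{3}$$

*Proof.* Let $M_j$ be the maximum of $|a_j|$ on the ball of radius $H/4$ about the origin. This ball contains every rotate of $\mathcal B$.

The function $\sigma\mapsto\max_j(\ln M_j+j\sigma)$ has at most $d$ corners. The interval $[\ln y_0,-2\ln H]$ has length at least $(d+1)(60d\ln H+10)$. So one index $\kappa$ attains the maximum throughout a subinterval of length $60d\ln H+10$. Let $\ln\mathcal Y$ be its middle part of length $10$, and let $A=M_\kappa$. On $\mathcal Y$ we have $M_jy^j\le H^{-30d|j-\kappa|}Ay^\kappa$. The terms with $j\ne\kappa$ thus total at most $3H^{-30d}Ay^\kappa$.

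Fix $i$. Apply (2) on the chord through the centre of the rotated ball and a maximizer of $|a_\kappa|$. This gives
$$\max_{z\in\mathcal B}|a_\kappa(z^{\theta_i})|\ge H^{-7d}A .$$
Now apply (2) on $\mathcal B$, where $\nu\le2H$. The set where $|a_\kappa(z^{\theta_i})|\le H^{-19d}A$ has relative volume at most $8H^{-11}$. There are at most $2H^{10}$ grid angles, so these sets together have relative volume at most $16/H$. Take $\mathcal B'$ to be the rest. ∎

Let $v$ also be monotone, and fix $z\in\mathcal B'$. Call an index $i$ *positive* if $A_i>0$ and the segment $T_i=\{z^{\theta_i}\}\times\mathcal Y$ meets $\mathcal X$.

**Lemma 4.** If $i<I$ is positive and $F\ge1/2$ on $[\theta_i,\theta_{i+1}]$, then $i+1$ is positive. No index with $\cos\theta_i<-3H^{-4}$ is positive.

*Proof.* On $T_i$ we have $v>0$ and $g>0$. So $T_i$ misses $\partial\mathcal X$ and lies in $\mathcal X$. By Lemma 2, the trajectory from $(z^{\theta_i},y_1)$ reaches the angle $\theta_{i+1}$ within time $5$, and $y$ grows by a factor of at most $e^{10}$. It therefore ends in $T_{i+1}$, with $g>0$ throughout. By monotonicity it stays in $\mathcal X\cap\{v>0\}$, and (3) gives $A_{i+1}>0$. The second claim follows from Lemma 2(1). ∎

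**Proposition 3.** Let $F\ge1$ everywhere and $\gamma\le H^{-251d^2}$. For $\mathcal I(F,\gamma)$, none of (E), (G), (C), (PR) has a solution in which $v$, or $v_1$ and $v_2$, are polynomials of degree at most $d$. This holds for all choices of $\beta$, $\alpha$ and $w$.

*Proof.* By Lemma 2, the set
$$\Omega=\{(z^{\pi/6},y):z\in\mathcal B,\ y_0/2\le y\le y_0\}$$
lies in $\mathcal X_0$. We claim that a nonzero monotone $v$ of degree at most $d$ is positive on less than half of $\Omega$ by volume.

Otherwise $v$ is positive at a point of $\Omega$ with $z\in\mathcal B'$. The trajectory from that point stays in $\mathcal X\cap\{v>0\}$ while $y\le H^{-2}$. It cannot reach $\theta_I$ in this state, because $P<0$ there. So there is a first grid angle at which $y\ge y_1$. At that angle $y\in\mathcal Y$, and the index is positive. By Lemma 4 the index $I$ is then positive, which the same lemma forbids. This proves the claim.

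A solution of (E), (G) or (PR) is positive almost everywhere on $\Omega$. In (C), the sets $\{v_1>0\}$ and $\{v_2>0\}$ cover $\Omega$. Both statements contradict the claim. ∎

The next result excludes an individual discount factor, even when $F$ is negative elsewhere.

**Proposition 4.** Let $d\le H$, $\gamma\le H^{-251d^2}$ and $\vartheta\in[\pi/4,2\pi/5]$. Suppose that $F\ge1$ at $\pi/6$, $\vartheta$ and $\pi/2$. Then (E) with $\beta=2+\cos\vartheta$ has no polynomial solution of degree at most $d$.

*Proof.* Suppose $v$ is a solution. Apply Lemma 3 and fix $z\in\mathcal B'$. Put $\omega=H^{-3}$. Since $|F'|\le H^2$, we have $F\ge1/2$ within distance $\omega$ of the three angles.

Call an interval between grid angles a *run* if it has length at least $\omega/3$, and $F\ge1/2$ and $\cos\theta>3H^{-4}$ on it. Within a run, the trajectory from $(z^{\theta_i},y_1)$ to $T_{i+1}$ lies in $K$ and takes time at least $1/(2H)$. Along it,
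$$\frac{d}{d\tau}(vy^{-\kappa})\ge(\beta-\kappa\lambda)\,vy^{-\kappa}.$$
This has two consequences.

(i) *If $\beta-\kappa\lambda\ge H^{-4}$ on a run, then $A_i<0$ at its first index.* Otherwise Grönwall's inequality and (3) show that $A_i$ grows by a factor of at least $e^{H^{-5}/3}$ in each of at least $H^7/3$ steps. The total factor $e^{H^2/9}$ exceeds $H^{19d}$, contradicting (3).

(ii) *If $\beta-\kappa\lambda\le-H^{-4}$ on a run, then its last index is positive.* Otherwise $A_i<0$ there, and the same argument applies backwards to $-A_i$.

If $\kappa\le1$, then (i) on a run starting at $\pi/6$ gives $A_0<0$. This contradicts $T_0\subseteq\mathcal X_0$.

If $\kappa=2$, then $\beta-2\lambda$ is within $H^{-5}$ of $\cos\vartheta-\cos\theta$. By (ii), a run in $[\vartheta-\omega,\vartheta-\omega/2]$ ends at a positive index. Lemma 4 carries positivity to the start of a run in $[\vartheta+\omega/2,\vartheta+\omega]$, contradicting (i).

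If $\kappa\ge3$, then (ii) gives a positive index with angle in $[\pi/2-\omega,\pi/2-\omega/2]$. Lemma 4 carries positivity past $\pi/2+\omega/2$, where no index is positive. ∎

### D. Hardness of Matching the Best Discount Factor

We use a variant of Plaisted's encoding [10] with frequencies of size $2^{O(q)}$ for $q$ Boolean variables.

**Lemma 5.** From a 3-CNF formula with $q$ variables and $m$ clauses, one can compute in polynomial time a sparse cosine polynomial $F$ and a bound $H=8^qm^{O(1)}$ such that:

- if the formula is satisfiable, then $F(\vartheta)\le-1$ for some $\vartheta\in[\pi/4,2\pi/5]$;
- otherwise $F\ge1$ everywhere.

*Proof.* For a literal $\ell$ on variable $j\in\{1,\dots,q\}$, put $\chi_\ell=1-\cos(8^j\theta)$ if $\ell$ is unnegated, and $\chi_\ell=1+\cos(8^j\theta)$ otherwise. With $r=\lceil\log_23m\rceil$, let
$$F=3\sum_{\text{clauses }C}\ \prod_{\ell\in C}\chi_\ell^{\,r}-2 .$$
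Its expansion has $O(mr^3)$ terms, frequencies at most $3r8^q$, and $\sum|F_k|\le3m8^r+2$.

Given $\theta$, set variable $j$ true when $\cos(8^j\theta)\ge0$. False literals then have $\chi_\ell\ge1$. If the formula is unsatisfiable, some clause contributes at least one to the sum, so $F(\theta)\ge1$.

Given a satisfying assignment, take $\vartheta=\pi/4+\pi\sum_{j\text{ false}}8^{-j}$. Modulo $2\pi$, the angle $8^j\vartheta$ is within $\pi/7$ of $0$ for true $j$, and of $\pi$ for false $j$. True literals have $\chi_\ell\le1-\cos(\pi/7)<1/10$, and all literals have $\chi_\ell\le2$. Hence $F(\vartheta)\le3m(2/5)^r-2\le-1$. ∎

Call an instance *$(D,b)$-certifiable* if, for some $\beta\in[2^{-b},2^b]$, the program $\mathrm{SDP}_D(\beta)$ has a solution of magnitude at most $2^b$. ETH [15] asserts that, for some $c>0$, 3-SAT cannot be decided in time $2^{cq}m^{O(1)}$.

**Theorem 1.** For instances with data of degree at most six, it is NP-hard to distinguish between:

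- (a) $\mathrm{SDP}_{10}(\beta)$ is feasible for some $\beta\in[2,3]$;
- (b) the reach-avoid property is false.

Thus, unless P = NP, no sound polynomial-time verifier accepts every instance in (a). Under ETH there is $\sigma>0$ such that no sound verifier, given $b$, accepts all $(10,b)$-certifiable instances in time $S^{O(1)}b^\sigma$.

*Proof.* Take $F$ and $H$ from Lemma 5. The value of $\gamma$ needed in Proposition 1 has too many digits to write down, so we generate it by squaring.

Let $J=11\log_2H$ and let $p_0=H^{-6}$ be a constant. Add state variables $p_1,\dots,p_J$ with $\dot p_j=0$, and replace $N$ everywhere by $N+\sum_{j\ge1}p_j^2$. Define $\mathcal X_0$ by
$$l_0=p_J-y^2(P-\tfrac34),\qquad l_j=p_{j-1}^2-p_j\quad(1\le j\le J).$$
This instance has polynomial size. The new $N$ is conserved and exceeds the old one by a sum of squares, and $p_J>0$ on $\mathcal X_0$. So the proofs of Lemma 1 and of the memberships in $\mathcal C_1$ and $\mathcal C_2$ are unchanged.

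Put $\gamma_j=p_0^{2^j}$ and $\gamma=\gamma_J=H^{-6H^{11}}$. The identity
$$p_j-\gamma_j=-l_j+(p_{j-1}-\gamma_{j-1})^2+2\gamma_{j-1}(p_{j-1}-\gamma_{j-1})$$
gives $p_J-\gamma\in\mathcal C_0$ by induction.

If the formula is satisfiable, the polynomial $v$ of Proposition 2 satisfies
$$v-\gamma=-l_0+(p_J-\gamma)+(\tfrac34-t)y^2\in\mathcal C_0 .$$
So (a) holds, and the instance is $(10,b)$-certifiable with $b=O(H^{12})=2^{36q}m^{O(1)}$.

If the formula is unsatisfiable, choose $p_j>p_{j-1}^2$ with each $p_j$ sufficiently close to $\gamma_j$. The starting point in Proposition 1 then lies in $\mathcal X_0$. Along its trajectory $N\le H^{-23}$, so the estimates of Lemma 2 remain valid and (b) holds.

Finally, a verifier with running time $S^{O(1)}b^\sigma$ would decide 3-SAT in time $2^{36\sigma q}m^{O(1)}$. For small $\sigma$ this contradicts ETH. ∎

**Remark 1.** The large magnitude comes only from the normalization $v\ge1$ on $\mathcal X_0$. Condition (E) itself asks for $v>0$ on an open set, and for that condition one may use $\mathcal I(F,0)$. A satisfiable formula then gives a solution of degree six, with $v+l\in\Sigma$ and all certificate entries bounded by $H^{O(1)}$. An unsatisfiable formula still gives a violating trajectory.

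For solutions of moderate magnitude, the choice of parameters remains hard.

**Theorem 2.** Fix $\varepsilon\in(0,1/2)$. For instances with data of degree at most six, it is NP-hard to distinguish between:

- (a) for some $\beta\in[2,3]$, $\mathrm{SDP}_{10}(\beta)$ has a solution of magnitude $2^{O(S)}$;
- (b) for all $\beta$, $\alpha$ and $w$, none of (E), (G), (C), (PR) has a polynomial solution $v$, or $v_1,v_2$, of degree at most $S^{1/2-\varepsilon}$.

*Proof.* Take $F$ from Lemma 5 and use $\mathcal I(F,H^{-251d^2})$. Its size satisfies $251d^2\log_2H\le S\le S_0d^2$, where $S_0$ is polynomial in the size of the formula. Choose $d=S_0^{\lceil1/\varepsilon\rceil}$, so that $S^{1/2-\varepsilon}\le d$. Proposition 2 gives (a) for satisfiable formulas, and Proposition 3 gives (b) for unsatisfiable ones. ∎

This answers the question of [1] in the worst case. At each fixed degree $D\ge10$, deciding whether some admissible $\alpha$ makes the program for (G) feasible is NP-hard. The least degree over all $\alpha$ is NP-hard to approximate within a factor $S^{1/2-\varepsilon}$, for every fixed $\varepsilon\in(0,1/2)$.

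### E. Chained Guidance-barrier Functions

The instances in Theorem 2(a) can nevertheless be verified in polynomial time, by a program that never determines $\beta$.

For $p=\sum_\iota p_\iota x^\iota$ put $\|p\|=\sum_\iota|p_\iota|R^{|\iota|}$. This norm bounds $|p|$ on $\overline{\mathcal X}$. Fix rates $\mu_1\ge\dots\ge\mu_M>0$ with $\mu_M\le1$, and put $\delta=\mu_M/(4M)$. We seek $u_1,\dots,u_M\in\mathbb R[x]_D$, with $u_{M+1}=0$, such that
$$u_1-1\in\mathcal C_0,\qquad Lu_j-\mu_j(u_j-u_{j+1})\in\mathcal C_1,\qquad -u_j\in\mathcal C_2\quad(1\le j\le M). \tag{4}$$
Each membership need only hold up to a residual polynomial of norm at most $\delta$. This is a semi-definite program.

**Proposition 5.** If (4) is feasible, the reach-avoid property holds.

*Proof.* Suppose a trajectory from $\mathcal X_0$ violates the property. It then stays in $K$ forever, or until it meets $\partial\mathcal X$. We show by downward induction that $u_j\le\varepsilon_j:=(M+1-j)/(4M)$ along this part of the trajectory. The case $j=M+1$ is trivial.

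Given the bound for $j+1$,
$$\dot u_j\ge\mu_j(u_j-\varepsilon_{j+1})-\delta\ge\mu_j(u_j-\varepsilon_j).$$
Any positive value of $u_j-\varepsilon_j$ would therefore grow exponentially. This is impossible, because $u_j$ is bounded on $K$ and $u_j\le\delta\le\varepsilon_j$ on $\partial\mathcal X$.

So $u_1\le1/4$ at the initial point, whereas (4) gives $u_1\ge1-\delta\ge3/4$. ∎

**Theorem 3.** Fix $D$ and a bound on the degree of the data. There is a sound verifier that, given an instance and an integer $b\ge1$, runs in time polynomial in $S$ and $b$ and accepts every $(D,b)$-certifiable instance.

*Proof.* Let $r$ be the least positive integer with
$$2^r\ge16r(2b+1)8^b(1+nR)^D .$$
As rates take $2^b,2^{b-1},\dots,2^{-b}$, each repeated $r$ times. Then $M=(2b+1)r$ is polynomial in $S$ and $b$.

Suppose $v$ solves $\mathrm{SDP}_D(\beta)$ with magnitude at most $2^b$ and $\beta\in[2^{-b},2^b]$. Let $j^*$ be the last index with $\mu_{j^*}\ge\beta$. Then $\mu_{j^*}<2\beta$. Set $u_j=\xi_jv$, where
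$$\xi_j=\prod_{i<j}(1-\beta/\mu_i)\quad(j\le j^*),\qquad \xi_j=0\quad(j>j^*).$$
For $j<j^*$ we have $\mu_j(u_j-u_{j+1})=\beta u_j$. Hence every membership in (4) holds exactly, except the derivative constraint at $j^*$. Its residual is $\xi_{j^*}(\beta-\mu_{j^*})v$. Since $\xi_{j^*}\le2^{1-r}$, this residual has norm at most
$$2^{1-r}4^b(1+nR)^D\le\delta/2 .$$
All unknowns remain bounded by $2^b$, because $0\le\xi_j\le1$.

The verifier minimizes the largest residual norm over all coefficients and positive semi-definite Gram matrices with entries bounded by $2^b$. The objective is convex and piecewise linear. The feasible region has explicit inner and outer balls and a polynomial-time membership test. The ellipsoid method [16] therefore computes the minimum to within $\delta/4$ in polynomial time.

Accept if the computed value is at most $3\delta/4$. Certifiable instances are accepted, and Proposition 5 gives soundness. ∎

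Theorems 1 and 3 bound each other. Under ETH, the dependence on $b$ in Theorem 3 cannot be reduced to $b^{o(1)}$. Unless P = NP, Theorem 1 cannot hold with solutions of singly exponential magnitude.

## IV. Examples

The experiments of [1] suggest that smaller discount factors tend to work better. The following family shows, without any complexity assumption, that success can alternate exponentially often.

**Example 1.** Let $q\ge1$ and $d\ge10$. Take $F=\cos(12\cdot2^q\theta)$, let $H$ be the least power of two with $H\ge\max(2^{q+11},d)$, and put $\gamma=H^{-251d^2}$. Here $W=\{1,2,3,6,\dots,3\cdot2^{q+2}\}$. The instance has dimension $2q+11$ and size polynomial in $q$ and $d$. Define
$$\vartheta_j=\frac\pi4+\frac{j\pi}{12\cdot2^q},\qquad \beta_j=2+\cos\vartheta_j\qquad(0\le j\le2^q).$$
The $\beta_j$ decrease strictly. Moreover $F(\vartheta_j)=(-1)^j$ and $F(\pi/6)=F(\pi/2)=1$.

For odd $j$, Proposition 2 shows that $\mathrm{SDP}_{10}(\beta_j)$ is feasible. For even $j$, Proposition 4 shows that (E) has no polynomial solution of degree at most $d$. Hence, for every $D$ with $10\le D\le d$, the set
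$$\{\beta>0:\mathrm{SDP}_D(\beta)\text{ is feasible}\}$$
has at least $2^{q-1}$ connected components.

## V. Conclusion and Future Work

A single discount factor can encode a satisfying assignment. As a result, the parameters of the guidance-barrier conditions are NP-hard to choose, and no sound polynomial-time method matches the best choice on all instances unless P = NP. At fixed degrees, and for constant discount factors and solutions within singly exponential bounds, a chain of functions makes the choice unnecessary.

Two questions remain open. The first is whether Theorem 3 extends to state-dependent multipliers of bounded degree and magnitude. The second is whether the hardness persists for linear or quadratic vector fields.
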